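# Active information, forecasting and prevalence estimation with two unknown testing probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infected and non-infected individuals are tested independently, with two unknown probabilities. These probabilities and the prevalence are bounded away from 0 and 1. It is shown that the accuracy with which testing bias can be removed is governed by how well the test results can be forecast. If any sequential forecaster gains $D$ nats of active information over the best constant forecast, an explicit estimator of prevalence has error $O_p(D^{-1/2})$. When $D\to\infty$ more slowly than the population size $N$, the best worst-case variance constant is found in closed form, and capture–recapture is the least favourable case. A converse holds for $D\ge\log N$ under every population model whose full conditional probabilities are bounded away from 0 and 1. If the model's forecasts gain at most $D$ nats when slightly more people are tested, valid confidence intervals cannot improve on the order $D^{-1/2}$. An example shows that the additional tests cannot be omitted.

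## 1. Introduction

Active information compares an informed search with a blind one, through the logarithm of the ratio of their success probabilities (Dembski and Marks, 2009). Hössjer et al. (2022) applied this notion to voluntary testing for a disease. They showed that testing bias can be removed when data are missing at random and the sizes of the symptom classes are known. For unknown sizes they used a maximum entropy correction, which is in general inconsistent. They left open a systematic treatment of data missing not at random (MNAR).

In that work, active information records how much bias is present. This paper asks how much active information an analyst must *supply* to remove the bias. The question is answered for two unknown testing probabilities. This covers the COVID-19 model of Hössjer et al. (2022, Example 3), and also MNAR testing driven by infection status. The analyst's knowledge is expressed through forecasts of the test results, scored sequentially as in Dawid (1984).

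Auxiliary information has long been used against nonignorable nonresponse. Korinek et al. (2007) used regional variation. Chang and Kott (2008) and Kott and Chang (2010) used calibration, whose variance can be greatly amplified by weak calibration variables (Lesage et al., 2019). Shadow variables give identification under completeness conditions (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016), and other incomplete outcomes can play this role (Li et al., 2022). Closest to this paper, Chen et al. (2026) use machine predictions as shadow variables, and Bücker (2026) studies inference and effective sample size as the relevance of a shadow variable vanishes. For one covariate and correctly specified forecasts, the order $D^{-1/2}$ is the familiar rate for weak instruments (Staiger and Stock, 1997).

Those analyses start from specified auxiliary variables. Here the source of the knowledge is unrestricted. With parameters bounded away from 0 and 1, three results are proved.

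* Theorem 1 bounds the error of a calibration estimator in terms of one observable log-likelihood ratio. The population is fixed and arbitrary, and the forecasts may be adaptive and misspecified.
* Theorem 2 shows that no estimator has a smaller worst-case constant when $1\ll D\ll N$.
* Theorem 3 gives a converse for all valid confidence intervals and all $D\ge\log N$, at the price of slightly enlarged testing probabilities. It allows any dependence between individuals, provided no status is nearly determined by the others.

## 2. Active information due to forecasting

Let $\mathcal X=\{1,\dots,N\}$ be a population with fixed infection statuses $y_x\in\{0,1\}$ and prevalence $p_0=N^{-1}\sum_x y_x$. The testing indicators $T_x$ are independent, with $P(T_x=1)=\pi_{y_x}$. The analyst sees the *record* $O=(O_1,\dots,O_N)$, where $O_x=y_x$ if $T_x=1$, and $O_x=*$ otherwise. The expected tested fraction, the testing prevalence and their estimates are

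$$
\pi=p_0\pi_1+(1-p_0)\pi_0,\qquad p=\frac{p_0\pi_1}{\pi},\qquad \hat\pi=\frac{N_T}{N},\qquad \hat p=\frac{\sum_xT_xy_x}{N_T},
$$

where $N_T=\sum_xT_x$. Fix $0<\eta\le1/8$. Let $\mathcal P_\eta$ consist of all $(y,\pi_0,\pi_1)$ with $p_0,\pi_0,\pi_1\in[\eta,1-\eta]$.

A *forecaster* gives each $x$ a number $f_x\in[0,1]$, read as the probability of a positive result if $x$ is tested. This number may depend on $O_1,\dots,O_{x-1}$ and on fixed side information, such as addresses or a contact network. A blind forecaster uses the same number $u$ for everyone. The logarithmic gain over it is

$$
I(u)=\sum_{x:\,O_x=1}\log\frac{f_x}{u}+\sum_{x:\,O_x=0}\log\frac{1-f_x}{1-u}.
$$

The *active information due to forecasting* is $\hat I_F^+=\inf_{0<u<1}I(u)$. It is computable from the record and is at most $N\log2$. When $N_T>0$,

$$
I(u)=\hat I_F^++N_T\,\mathrm{kl}(\hat p\,\|\,u),\tag{1}
$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Several forecasters can be combined: their Bayesian mixture with weights $w_k$ loses at most $\log(1/w_k)$ against the $k$th (Cesa-Bianchi and Lugosi, 2006, Chapter 9).

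## 3. Bias correction from forecasts

Put $\ell(t)=\sqrt{\log(1/t)}$, and transform the forecasts by

$$
h(f,u)=\begin{cases}\dfrac{2\ell(u)}{1-u}\{\ell(u)-\ell(f)\},&f\ge u,\\[2mm]-\dfrac{2\ell(1-u)}{u}\{\ell(1-u)-\ell(1-f)\},&f<u.\end{cases}
$$

With $\hat h_x=h(f_x,\hat p)$, the bias-corrected estimator is

$$
\hat p_0=\hat p+\hat p(1-\hat p)\,\frac{\sum_x\hat h_x(\hat\pi-T_x)}{\sum_xT_x\hat h_x(y_x-\hat p)}.\tag{2}
$$

It is truncated to $[0,1]$, and set to $1/2$ when undefined. This is a calibration estimator in the sense of Kott and Chang (2010). Positive and negative results each receive one weight, and the two weights are chosen to reproduce the totals $N$ and $\sum_x\hat h_x$. The particular transform $h$ yields the sharp constant below.

**Example 1 (A list of known cases).** Let $f_x=1$ on a list of $n$ individuals known to be infected, and $f_x=p$ elsewhere. If $1\ll n\ll N$, then (1) gives $\hat I_F^+=(1+o_p(1))\,n\pi_1\log(1/p)$. The tested fraction of the list estimates $\pi_1$, as in capture–recapture (Seber, 1982).

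**Example 2 (Households).** Suppose the population consists of households of two, of which a fraction $(1+c)/2$ are concordant. For simplicity let $p_0=1/2$ and $\pi_0=\pi_1$. When the first member is tested, forecast that the second agrees with probability $(1+c)/2$. Otherwise use $1/2$. If $c\to0$ and $Nc^2\to\infty$, then $\hat I_F^+=(1+o_p(1))N\pi^2c^2/4$. Only the addresses of the untested are needed.

**Example 3 (Unknown sizes of two symptom classes).** In the COVID-19 model, let $y_x$ denote symptom status instead. Then (2) is an estimate $\hat\rho_1$ of the symptomatic fraction $\rho_1$, and it replaces the maximum entropy estimate $\hat p(1+\hat\pi)/2$. Let $p_{0s}$ be the prevalence in class $s$, and $\hat p_{0s}$ its sample version. The estimator $(1-\hat\rho_1)\hat p_{00}+\hat\rho_1\hat p_{01}$ has error $(p_{01}-p_{00})(\hat\rho_1-\rho_1)+O_p(N^{-1/2})$.

## 4. Asymptotics

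Let $\Phi$ be the standard normal distribution function, and define

$$
\kappa=\max\Big\{p_0^2(1-\pi_1)\log\frac1p,\ \ (1-p_0)^2(1-\pi_0)\log\frac1{1-p}\Big\}.\tag{3}
$$

Throughout, $D$ is non-random.

**Theorem 1.** *Let $(y,\pi_0,\pi_1)\in\mathcal P_\eta$, and let the forecaster be arbitrary. All of these may vary with $N$.*

*(a) For each $\alpha>0$ there is $C_\alpha$, depending only on $\alpha$ and $\eta$, such that for all $N$ and $D>0$,*

$$
P\big(\hat I_F^+\ge D,\ |\hat p_0-p_0|>C_\alpha/\sqrt D\big)\le\alpha.
$$

*(b) If $D\to\infty$ and $D/N\to0$, then for every $t>0$,*

$$
\limsup_{N\to\infty}P\big(\hat I_F^+\ge D,\ |\hat p_0-p_0|>t\sqrt{\kappa/D}\big)\le2\sqrt2\,e^{-t^2/2}.
$$

*(c) If, in addition, the forecasts do not depend on the record, the bound in (b) improves to $2\Phi(-t)$.*

**Theorem 2.** *Fix $p_0^*,\pi_0^*,\pi_1^*\in(0,1)$, and let $D\to\infty$ with $D/N\to0$. There are forecasts, not depending on the record, with the following property. For every sequence of estimators $\tilde p_0$ and every $t>0$, there are populations and testing probabilities with $(p_0,\pi_0,\pi_1)\to(p_0^*,\pi_0^*,\pi_1^*)$ such that*

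$$
\liminf_{N\to\infty}P\big(\hat I_F^+\ge D,\ |\tilde p_0-p_0|>t\sqrt{\kappa/D}\big)\ge2\Phi(-t).
$$

Thus (c) is exact for every $t$, and the exponent in (b) cannot be improved. The forecasts in Theorem 2 come from a list of known cases or known non-cases. In this sense, any knowledge worth $D$ nats is at least as useful as the less useful of these two lists worth $D$ nats.

**Remark 1 (The value of one bit).** If $p_0=1/2$ and $\pi_0=\pi_1$, then $\kappa/D=(1-\pi)/(4n)$ with $n=D/\log2$. This is the asymptotic variance for random sampling with $n$ expected tests. One bit of active information is then worth at least one randomly sampled individual.

**Remark 2 (Active information due to testing bias).** Hössjer et al. (2022) estimate $I_T^+=\log(p/p_0)$ by $\hat I_T^+=\log(\hat p/\hat p_0)$. Since $\hat p-p=O_p(N^{-1/2})$, the delta method gives (b) and (c) for $\hat I_T^+-I_T^+$, with $\kappa/p_0^2$ in place of $\kappa$.

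**Remark 3 (A numerical illustration).** In Example 3, take $\rho_1=0.2$, $\pi_0=0.1$ and $\pi_1=0.9$. The maximum entropy estimate of $\rho_1$ converges to $0.436$. Formula (3) gives $\kappa=0.68$, so $D=1000$ corresponds to $\sqrt{\kappa/D}=0.026$.

## 5. A lower bound for confidence intervals

Theorem 2 concerns the least useful kind of knowledge. It leaves open whether some other kind could give precise estimates without giving good forecasts.

An interval $\mathrm{CI}(O)$ is called *valid* if it covers $p_0$ with probability at least $1-\alpha$ throughout $\mathcal P_\eta$. By Theorem 1(a), a valid interval is

$$
\hat p_0\pm C_\alpha/\sqrt D\ \text{ if }\hat I_F^+\ge D,\qquad[0,1]\ \text{ otherwise}.\tag{4}
$$

The length $|\mathrm{CI}|$ is now assessed when $y$ is drawn from a law $\Pi$ on $\{0,1\}^N$, which represents the analyst's knowledge. The only assumption on $\Pi$ is the finite energy condition

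$$
2\eta\le\Pi(y_x=1\mid y_{-x})\le1-2\eta\quad\text{for all }x\text{ and }y_{-x},\tag{5}
$$

where $y_{-x}$ omits coordinate $x$.

Let $Z$ be the record of a larger campaign, with testing probabilities $(1+\delta)\pi_i$. The actual record $O$ is obtained by keeping each of its tests independently with probability $1/(1+\delta)$. Write $\hat I^+_{\Pi,\delta}$ for the active information achieved on $Z$ by the model's own forecasts,

$$
f_x=P(y_x=1\mid Z_1,\dots,Z_{x-1},\,Z_x\ne*).
$$

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\gamma$ and $\eta$, such that the following holds. Let $\Pi$ satisfy (5), and let $\pi_0,\pi_1\in[2\eta,1-2\eta]$, $0<\delta\le\eta$, $N\ge3$ and $D\ge\log N$. Then every valid interval satisfies*

$$
P\Big(\hat I^+_{\Pi,\delta}\le D,\ \ |\mathrm{CI}(O)|<\frac{c\,\delta}{\sqrt D}-\frac CN\Big)\le2\alpha+\gamma.
$$

*If $\pi_0\le\pi_1$, validity is needed only on the part of $\mathcal P_\eta$ with this ordering.*

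The interval may be designed with full knowledge of $\Pi$. For fixed $\delta$ and $\log N\le D\le N$, Theorems 1 and 3 therefore give implications in both directions. Forecasts worth $D$ nats yield the interval (4), of length $O(D^{-1/2})$. Conversely, suppose some valid interval has length $o_p(D^{-1/2})$. Then the model's forecasts gain more than $D$ nats in the larger campaign, with probability at least $1-2\alpha-o(1)$.

**Remark 4 (Finite energy).** Condition (5) cannot simply be deleted. Let $\Pi$ be a point mass at $y^*$, and choose $k$ with $(1-\eta)^k\le\alpha$. Report the prevalence of $y^*$ plus or minus $k/N$ when all test results agree with $y^*$, and $[0,1]$ otherwise. This interval is valid, and under $\Pi$ it has length $2k/N$, although $\hat I^+_{\Pi,\delta}\le N$.

The larger campaign is also needed.

**Proposition 1.** *Let $\pi_0=\pi_1=1/2$ and $\alpha\in(0,1)$. Along a sequence $N\to\infty$, there are laws $\Pi$ satisfying (5), numbers $D\in[\log N,N]$ and valid intervals such that $P(\hat I^+_{\Pi,0}\le D)\to1$ and $|\mathrm{CI}|=O_p\big((D\log N)^{-1/2}\big)$.*

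## 6. Discussion

Three questions remain. The first concerns three or more unknown testing probabilities. A forecaster may then gain information by recognising one group while remaining blind between two others, so a directional version of $\hat I_F^+$ appears to be needed.

The second concerns the best dependence on $\delta$ in Theorem 3, and whether the bound $2\Phi(-t)$ is attainable for forecasts that use the record.

The third concerns robustness. As in Hössjer et al. (2022), testing decisions are independent and depend only on group membership. If addresses or contacts influence testing directly, Theorem 1 need not hold.

## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\eta$ and may change between lines.

### A.1 Proof of Theorem 1

**Lemma 1.** *For $f\in[0,1]$, $u\in(0,1)$ and $h=h(f,u)$,*

$$
\log\frac fu\le h(1-u)-\frac{h^2(1-u)^2}{4\ell(u)^2},\qquad\log\frac{1-f}{1-u}\le-hu-\frac{h^2u^2}{4\ell(1-u)^2}.
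$$

*For $u$ in a compact subinterval of $(0,1)$, $h$ is bounded and Lipschitz in $u$, uniformly in $f$.*

*Proof.* Since $h(1-f,1-u)=-h(f,u)$, assume $f\ge u$. The first inequality is then an equality. Put $\sigma(t)=t\ell(t)/\{(1-t)\ell(1-t)\}$. After completing the square, the second inequality becomes

$$
\ell(1-f)-\ell(1-u)\ge\sigma(u)\{\ell(u)-\ell(f)\}.
$$

Its left side equals $\int_u^f\sigma(t)\{-\ell'(t)\}\,dt$, so it suffices that $\sigma$ be non-decreasing. Using $\ell(t)^2\ge1-t$ and $\ell(1-t)^2\ge t$,

$$
(\log\sigma)'(t)=\frac1{t(1-t)}-\frac1{2t\,\ell(t)^2}-\frac1{2(1-t)\ell(1-t)^2}\ge0.
$$

Finally, $0\le\ell(f)\le\ell(u)$ on the branch $f\ge u$, so $h$ and $\partial_uh$ are bounded there. The other branch is symmetric, and the two agree at $u=f$. ∎

Consider any sequence of problems with $D\to\infty$ and $D\le N$. Put $\xi_x=T_x/\pi_{y_x}-1$ and $\omega_i=(1-\pi_i)/\pi_i^2$, so that $E\xi_x=0$ and $E\xi_x^2=E(T_x\omega_{y_x})$. Define

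$$
\Xi=\sum_x\xi_x,\qquad\Omega=\sum_xT_x\omega_{y_x},\qquad A=\sum_xT_x\hat h_x(y_x-\hat p),
$$

$$
M(u)=\sum_xh(f_x,u)\xi_x,\quad G(u)=\sum_xT_x\omega_{y_x}h(f_x,u),\quad B(u)=\sum_xT_x\omega_{y_x}h(f_x,u)^2.
$$

Then $\bar\Omega=E\Omega$ is of order $N$. Each of $\Xi/N$, $\Omega/\bar\Omega-1$, $\hat p-p$ and $\hat\pi-\pi$ is $O_p(N^{-1/2})$.

*Step 1: the denominator.* Let

$$
K(u)=\max\{\omega_1\ell(u)^2/(1-u)^2,\ \omega_0\ell(1-u)^2/u^2\},
$$

so that $\kappa=\pi^2p^2(1-p)^2K(p)$. On the event $\hat I_F^+\ge D$ one has $0<\hat p<1$. Summing Lemma 1 over the tested individuals, with $u=\hat p$, gives

$$
A\ge D+\frac{B(\hat p)}{4K(\hat p)}.\tag{6}
$$

*Step 2: the error.* Write $1/\pi_i=a+b(i-\hat p)$ and $\omega_i=a'+b'(i-\hat p)$, where $b$ and $b'$ are bounded. Summation over the tested individuals shows that $a=(N+\Xi)/N_T$ and $a'=\Omega/N_T$. With $H=\sum_xT_x\hat h_x$,

$$
M(\hat p)=aH+bA-\sum_x\hat h_x,\qquad G(\hat p)=a'H+b'A.
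$$

Hence

$$
\sum_x\hat h_x-H/\hat\pi=bA-M(\hat p)+\{G(\hat p)-b'A\}\,\Xi/\Omega.
$$

Also, $\hat p+\hat\pi\hat p(1-\hat p)b=\hat\pi\hat p/\pi_1-\hat p\,\Xi/N=p_0+O_p(N^{-1/2})$. Substitution in (2) gives, before truncation,

$$
\hat p_0-p_0=-\hat\pi\hat p(1-\hat p)\,\frac{M(\hat p)-G(\hat p)\Xi/\Omega}{A}+O_p(N^{-1/2}).\tag{7}
$$

Truncation can only reduce the error.

*Step 3: replacing $\hat p$ by $p$.* Write $M,G,B,K$ for the values at $u=p$. For fixed $u$ near $p$, the right derivative $M'(u)$ is a sum of bounded martingale differences, so $E|M'(u)|\le C\sqrt N$. Integrating in $u$ gives, for fixed $L$ and large $N$,

$$
E\sup_{|u-p|\le L/\sqrt N}|M(u)-M|\le2CL.
$$

Thus $M(\hat p)-M=O_p(1)$. The Lipschitz property also gives $G(\hat p)-G=O_p(\sqrt N)$ and $\sqrt{B(\hat p)}-\sqrt B=O_p(1)$. Set

$$
W=M-G\,\Xi/\Omega,\qquad d=4KD,\qquad U=\frac{2\sqrt d\,|W|}{d+B}.
$$

By (6) and (7), on the event $\hat I_F^+\ge D$,

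$$
\sqrt{D/\kappa}\,|\hat p_0-p_0|\le(1+o_p(1))U+O_p\big(D^{-1/2}+\sqrt{D/N}\big).\tag{8}
$$

*Step 4: the tail of $U$.* The method of mixtures is used (de la Peña et al., 2004). Since $\xi_x$ is bounded and $E\xi_x^2\ge\eta$, a Taylor expansion gives, for $|z|\le c$,

$$
E\exp\{z\xi_x-\tfrac12(1+C|z|)z^2T_x\omega_{y_x}\}\le1.
$$

Let $\lambda=\pm t/\sqrt d$ and $|s|\le s_N=\sqrt N D^{-1/4}$. The numbers $z_x=\lambda h(f_x,p)-s/\sqrt{\bar\Omega}$ are predictable and uniformly $O(D^{-1/4})$. Apply the last display successively to $z_x/c_N$, for a suitable non-random $c_N=1+O(D^{-1/4})$. This shows that

$$
\mathcal E_s=\exp\Big\{c_N^{-1}\big[\lambda M-\tfrac12\lambda^2B+s(R-Y)-\tfrac12ws^2\big]\Big\}
$$

has expectation at most 1, where $R=\lambda G/\sqrt{\bar\Omega}$, $Y=\Xi/\sqrt{\bar\Omega}$ and $w=\Omega/\bar\Omega$.

Let $\mathcal E$ be the integral of $\mathcal E_s$ over $|s|\le s_N$ against the $N(0,c_N)$ density, so that $E\mathcal E\le1$. The resulting quadratic in the exponent is $J(s)=s(R-Y)-(1+w)s^2/2$. Its maximiser is $o_p(s_N)$, because $|R|\le Ct\sqrt{N/D}$, $Y=O_p(1)$ and $s_N\ge N^{1/4}$. Gaussian integration therefore gives

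$$
\mathcal E=(2^{-1/2}+o_p(1))\exp\big\{c_N^{-1}[\lambda M-\tfrac12\lambda^2B+\max_sJ(s)]\big\}.
$$

Moreover,

$$
\max_sJ(s)\ge J(-Y/w)=-\frac{RY}{w}+\frac{Y^2(w-1)}{2w^2}=-\frac{\lambda G\Xi}{\Omega}+o_p(1).
$$

If $U>t$, then $\lambda W-\lambda^2B/2>t^2/2$ for one of the two signs of $\lambda$. Markov's inequality yields

$$
\limsup P(U>t)\le2\sqrt2\,e^{-t^2/2}.\tag{9}
$$

Part (b) follows from (8) and (9).

If (a) failed for some $\alpha$, there would be a sequence of counterexamples with constants tending to infinity. Since errors are at most 1 and $\hat I_F^+\le N\log2$, that sequence would have $D\to\infty$ and $D\le N$. The right side of (8) would then be $O_p(1)$ by (9), a contradiction.

*Step 5: part (c).* Now $h_x=h(f_x,p)$ is non-random. Put $\bar B=EB$ and $\bar G=EG$. Both $B$ and $G$ have variance at most $C\bar B$, and $\bar G^2\le\bar B\bar\Omega$. Therefore $(d+B)/(d+\bar B)\to1$ in probability, and

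$$
W=W_0+O_p\big(\sqrt{\bar B/N}\big),\qquad W_0=\sum_x(h_x-\bar G/\bar\Omega)\xi_x.
$$

Here $\operatorname{Var}W_0=\bar B-\bar G^2/\bar\Omega\le\bar B$. Thus $2\sqrt d\,W_0/(d+\bar B)$ is a sum of independent centred terms of size $O(d^{-1/2})$, with variance at most $4d\bar B/(d+\bar B)^2\le1$. By the Lindeberg theorem, all its subsequential limits are centred normal, possibly degenerate, with variance at most 1. Together with (8), this proves (c). ∎

### A.2 Proof of Theorem 2

Let $p^*$ and $\kappa^*$ be the limiting values of $p$ and $\kappa$. After interchanging the labels 0 and 1 if necessary, the first term of (3) attains $\kappa^*$. Put

$$
\varepsilon_N=D^{-1/4}+\sqrt{D/N},\qquad n=\Big\lceil\frac{(1+\varepsilon_N)D}{\pi_1^*\log(1/p^*)}\Big\rceil.
$$

Take $f_x=1$ for $x\le n$, and $f_x=p^*$ otherwise. For fixed $\theta\in\mathbb R$ and large $N$, define $\pi_1$, $r$ and $\pi_0$ by

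$$
\pi_1=\pi_1^*+\theta\sqrt{\pi_1^*(1-\pi_1^*)/n},\qquad r\pi_1=p_0^*\pi_1^*,\qquad(1-r)\pi_0=(1-p_0^*)\pi_0^*.
$$

Under $P_\theta$, the first $n$ individuals are infected, and the others are infected independently with probability $r$. With $m_N=p_0^*+(1-p_0^*)n/N$,

$$
p_0=\frac nN+\Big(1-\frac nN\Big)r+O_p(N^{-1/2})=m_N-(\theta+o_p(1))\sqrt{\kappa^*/D}.\tag{10}
$$

Furthermore, $I(p^*)=(1+\varepsilon_N)D+O_p(\sqrt D)$ and $\hat p-p^*=O_p(D/N+N^{-1/2})$. By (1),

$$
\hat I_F^+=(1+\varepsilon_N)D+O_p(\sqrt D+D^2/N),
$$

so $P_\theta(\hat I_F^+\ge D)\to1$.

The entries $O_x$ with $x>n$ are independent of the first $n$ entries, and their law does not depend on $\theta$. The likelihood ratios are therefore those of $n$ Bernoulli trials, and the experiment is locally asymptotically normal with unit information. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then states that, for any estimators $\tilde\theta$ and any $t'>0$,

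$$
\sup_{\Theta\text{ finite}}\liminf_{N\to\infty}\max_{\theta\in\Theta}P_\theta(|\tilde\theta-\theta|>t')\ge2\Phi(-t').
$$

Apply this to $\tilde\theta=(m_N-\tilde p_0)\sqrt{D/\kappa^*}$ with $t'>t$. By (10), the same lower bound holds for the event in Theorem 2 intersected with $\{|p_0-p_0^*|\le\varepsilon_N\}$. Since $P_\theta$ is an average over populations, some fixed population gives at least this probability. A diagonal argument, with $t'\downarrow t$ and $\Theta$ increasing, completes the proof. ∎

### A.3 Proof of Theorem 3

For $r\in[0,1]$, let $q_r$ be the law on $\{0,1,*\}$ with

$$
q_r(0)=(1-r)(1+\delta)\pi_0,\qquad q_r(1)=r(1+\delta)\pi_1.
$$

Its $N$-fold product $q_r^N$ is the blind law of $Z$. Fix $r\in[\eta,1-\eta]$ and put

$$
\phi(0)=-\frac r{(1+\delta)\pi_0},\qquad\phi(1)=\frac{1-r}{(1+\delta)\pi_1},\qquad\phi(*)=0.
$$

Then $\phi$ has mean zero under $q_r$. For $0\le\theta\le\eta\delta/4$ one has $\theta|\phi|\le\delta/8$. Define a Markov kernel by

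$$
\Gamma_\theta(1\mid z)=\frac{1\{z=1\}}{1+\delta},\qquad\Gamma_\theta(0\mid z)=\frac{1\{z=0\}}{1+\delta}+\theta\phi(z),
$$

with the remaining mass on $*$. Write $\mu\Gamma_\theta$ for the law obtained by applying this kernel independently to each coordinate of $Z\sim\mu$. In particular, $\Gamma_0$ turns $Z$ into $O$.

The blind law $q_r^N\Gamma_\theta$ does not depend on $\theta$. The next lemma bounds how fast any other law can move. It is an analogue for missing data of the reverse logarithmic Sobolev inequality (Bakry et al., 2014). Its proof uses the chain rule in random order, as in the area theorem of coding theory (Ashikhmin et al., 2004).

**Lemma 2.** *Let $\mu$ and $\nu$ be laws on $\{0,1,*\}^N$. Suppose $\nu$ has full support and $\nu(Z_x=0\mid Z_{-x})\ge2\eta^2$ for all $x$. Then, for $0\le\theta\le\eta\delta/4$,*

$$
\mathrm{TV}(\mu\Gamma_\theta,\mu\Gamma_0)\le\frac{C\theta}{\delta}\Big\{\sqrt{\mathrm{KL}(\mu\|q_r^N)}+\mathrm{KL}(\mu\|\nu)\Big\}.
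$$

*Proof.* Let $Z\sim\mu$, let $O$ be its image under $\Gamma_\theta$, and let $\psi$ take values in $[0,1]$. With $\nabla_x\psi=\psi(O_{-x},0)-\psi(O_{-x},*)$,

$$
\frac d{d\theta}E\psi(O)=\sum_xE[\phi(Z_x)\nabla_x\psi].\tag{11}
$$

Fix $u\in[1-\delta/4,1]$, and generate $O$ in two stages. First draw a set $S$ that contains each $x$ independently with probability $u$. Outside $S$, output $*$. Inside $S$, output $o\in\{0,1\}$ with probability $\Gamma_\theta(o\mid Z_x)/u$, and $*$ otherwise. This is possible because $1/(1+\delta)+\delta/8\le u$. The number $k=\Gamma_\theta(0\mid0)/u$ satisfies $3/8\le k\le1-\delta/4$.

Let $\mathcal G_x$ be generated by $S\setminus\{x\}$ and the entries of $Z$ in that set. Let $\mu_x$ and $\nu_x$ be the conditional laws of $Z_x$ given $\mathcal G_x$, under $\mu$ and $\nu$ respectively. Put $m_x=\sum_z\phi(z)\mu_x(z)$ and $b_x=\mu_x(0)$. Given $\mathcal G_x$, the vector $O_{-x}$ is independent of $(Z_x,1\{x\in S\})$. Hence (11) equals $\sum_xE[m_x\nabla_x\psi]$.

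Define $\chi_x=1\{x\in S,Z_x=0\}\,(1\{O_x=0\}-k)$. Then

$$
E[\chi_x\psi(O)\mid\mathcal G_x,O_{-x}]=u\,b_x\,k(1-k)\,\nabla_x\psi.
$$

The terms with $b_x\ge\eta^2$ thus sum to $E[\Lambda\psi(O)]$, where

$$
\Lambda=\sum_x\frac{m_x1\{b_x\ge\eta^2\}}{u\,b_x\,k(1-k)}\,\chi_x.
$$

Given $(S,Z)$, the coefficients are fixed and the $\chi_x$ are independent and centred. Therefore

$$
E\Lambda^2=\sum_xE\frac{m_x^2\,1\{b_x\ge\eta^2\}}{u\,b_x\,k(1-k)}\le\frac C\delta\sum_xEm_x^2.
$$

The remaining terms contribute at most $C\sum_xP(b_x<\eta^2)$ in absolute value. Pinsker's inequality gives $m_x^2\le C\,\mathrm{KL}(\mu_x\|q_r)$. Since $\nu_x(0)\ge2\eta^2$, it also gives $1\{b_x<\eta^2\}\le C\,\mathrm{KL}(\mu_x\|\nu_x)$. Consequently,

$$
\Big|\frac d{d\theta}E\psi(O)\Big|\le C\Big\{\frac1\delta\sum_xE\,\mathrm{KL}(\mu_x\|q_r)\Big\}^{1/2}+C\sum_xE\,\mathrm{KL}(\mu_x\|\nu_x).\tag{12}
$$

The laws $\mu_x$ and $\nu_x$ are defined for every $u\in[0,1]$. Order the individuals by independent uniform labels, apply the chain rule, and condition on the label $u$ of $x$. This gives

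$$
\int_0^1\sum_xE\,\mathrm{KL}(\mu_x\|\nu_x)\,du=\mathrm{KL}(\mu\|\nu),
$$

and likewise with $q_r^N$ in place of $\nu$. The left side of (12) does not depend on $u$. Average (12) over $u\in[1-\delta/4,1]$, use Jensen's inequality, and integrate in $\theta$. ∎

In the rest of this section, $o(1)$ terms are uniform given $\eta$.

*Step 1: localising the prevalence.* Let $V=Np_0+\zeta$, where $\zeta$ is independent of everything else and $P(\zeta=j)=2^{-|j|}/3$ for $j\in\mathbb Z$. This is the geometric noise of differential privacy (Ghosh et al., 2012). Let $Q$ be the law of $Z$, and $Q_v$ its law given $V=v$. Conditioning on $V$ changes the odds in (5) by a factor of at most 2. Hence $P(y_x=0\mid y_{-x},V)\ge\eta$, and $\nu=Q_v$ satisfies the hypothesis of Lemma 2.

Call $v$ *regular* if $r=v/N\in[\eta,1-\eta]$ and $P(V=v)\ge N^{-2}$. By (5), $Np_0$ lies stochastically between $\mathrm{Bin}(N,2\eta)$ and $\mathrm{Bin}(N,1-2\eta)$. So with probability $1-o(1)$, $V$ is regular and $p_0\in[3\eta/2,1-\eta]$.

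*Step 2: from forecasts to likelihood ratios.* Put $t_x=P(y_x=1\mid Z_1,\dots,Z_{x-1})$ and $g(t)=t\pi_1/\{t\pi_1+(1-t)\pi_0\}$. Then $f_x=g(t_x)$ and $c\le g'\le C$. Given the past, $Z_x$ has law $q_{t_x}$. In this step $I(u)$, $N_T$ and $\hat p$ refer to the record $Z$.

Fix $r\in[\eta,1-\eta]$, and let $\Delta_x$ be the contribution of $x$ to $I(g(r))$. Conditionally on the past,

$$
Ee^{-\Delta_x/2}=1-(1-q_{t_x}(*))\Big\{1-\sqrt{f_xg(r)}-\sqrt{(1-f_x)(1-g(r))}\Big\}\le e^{-c(t_x-r)^2}.
$$

All three values of $q_r$ are bounded below. So, again conditionally on the past,

$$
E\frac{q_{t_x}(Z_x)}{q_r(Z_x)}=1+\chi^2(q_{t_x}\|q_r)\le e^{C(t_x-r)^2}.
$$

Let $S_r=\sum_x(t_x-r)^2$. By Markov's inequality, each of

$$
cS_r\le\tfrac12I(g(r))+2\log N,\qquad\log\frac{Q(Z)}{q_r^N(Z)}\le CS_r+2\log N
$$

fails with probability at most $N^{-2}$. By a union bound, both hold at $r=V/N$ with probability $1-o(1)$. Also $\hat p=g(V/N)+O_p(N^{-1/2})$, so (1) gives $I(g(V/N))=\hat I^+_{\Pi,\delta}+O_p(1)$.

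Since $D\ge\log N$, there is $C_1=C_1(\eta)$ such that, outside an event of probability $o(1)$,

$$
\hat I^+_{\Pi,\delta}\le D\quad\Longrightarrow\quad V\text{ is regular and }Z\in F_V,\tag{13}
$$

where $F_v=\{z:Q(z)\le e^{C_1D}q_{v/N}^N(z)\}$.

*Step 3: a competing population.* Let $\varepsilon=c_1\delta/\sqrt D$, with $c_1\le\eta^2/4$ to be chosen. Given a regular $V=v$, put $r=v/N$. Obtain $y'$ from $y$ by changing each 1 to 0 independently with probability $\varepsilon$. Let $O'$ be a record from $y'$ with testing probabilities

$$
\pi_1'=\frac{\pi_1}{1-\varepsilon},\qquad\pi_0'=\frac{\pi_0(1-r)}{1-r+\varepsilon r}.
$$

These lie in $[\eta,1-\eta]$, and $\pi_0\le\pi_1$ implies $\pi_0'\le\pi_1'$. With $\theta=\varepsilon\pi_0/(1-r+\varepsilon r)\le\varepsilon/\eta$, direct calculation gives

$$
P(O_x'=1\mid y,V)=\pi_1y_x,\qquad P(O_x'=0\mid y,V)=\pi_0(1-y_x)+\theta(y_x-r).
$$

Thus, given $V=v$, the laws of $O$ and $O'$ are $Q_v\Gamma_0$ and $Q_v\Gamma_\theta$.

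If $c_1=c_1(\eta,\gamma)$ is small enough, then every set $\mathcal B$ of records satisfies

$$
P(Z\in F_v,\ O\in\mathcal B\mid V=v)\le P(O'\in\mathcal B\mid V=v)+\gamma/8.\tag{14}
$$

Indeed, this is immediate if $\beta=Q_v(F_v)\le\gamma/8$. Otherwise let $\mu=Q_v(\cdot\mid F_v)$. Since $Q_v\le N^2Q$,

$$
\mathrm{KL}(\mu\|Q_v)\le\log(8/\gamma),\qquad\mathrm{KL}(\mu\|q_r^N)\le(C_1+2)D+\log(8/\gamma).
$$

Lemma 2 gives $\mathrm{TV}(\mu\Gamma_\theta,\mu\Gamma_0)\le\gamma/8$ for small $c_1$. The left side of (14) is $\beta\,\mu\Gamma_0(\mathcal B)$, and $\beta\,\mu\Gamma_\theta\le Q_v\Gamma_\theta$. This proves (14).

*Step 4: the two endpoints.* Choose $C_0$ with $P(|\zeta|>C_0)\le\gamma/8$. Define

$$
\mathcal B_0(v)=\{\sup\mathrm{CI}<r-C_0/N\},\qquad\mathcal B_1(v)=\{\inf\mathrm{CI}>(1-\varepsilon/2)r+C_0/N\}.
$$

For regular $v$, a record outside both sets has $|\mathrm{CI}|\ge\varepsilon\eta/2-2C_0/N$.

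Validity at $(y,\pi_0,\pi_1)$ gives $P(O\in\mathcal B_0(V))\le\alpha+\gamma/8+o(1)$. By Chebyshev's inequality, the prevalence of $y'$ lies in $[\eta,(1-\varepsilon/2)p_0]$ except with probability $4/(\varepsilon\eta N)+o(1)$. Validity at $(y',\pi_0',\pi_1')$ then gives

$$
P(V\text{ regular},\ O'\in\mathcal B_1(V))\le\alpha+\gamma/8+4/(\varepsilon\eta N)+o(1).
$$

Combining these bounds with (13) and (14),

$$
P\Big(\hat I^+_{\Pi,\delta}\le D,\ |\mathrm{CI}|<\frac{\varepsilon\eta}2-\frac{2C_0}N\Big)\le2\alpha+\frac{3\gamma}8+\frac4{\varepsilon\eta N}+o(1).
$$

In Theorem 3 take $c=c_1\eta/2$, and take $C\ge2C_0$ large. The event in the theorem is empty unless $\varepsilon\eta N>2C$. In that case both $\varepsilon N$ and $N$ are large, and the last two terms sum to at most $\gamma/2$. ∎

### A.4 Proof of Proposition 1

Take $4^j$ independent blocks of size $j\to\infty$, so that $N=j4^j$, and let $D=2^j$. With $s_x=2y_x-1$, give each block the law $2^{-j}(1+\frac12\prod_xs_x)$. Its full conditional probabilities are $1/4$ and $3/4$, so (5) holds.

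Any $j-1$ statuses in a block are independent and uniform. Hence only fully tested blocks contribute to $I(1/2)$, each by at most $\log(3/2)$. There are $(1+o_p(1))D$ such blocks, so $P(\hat I^+_{\Pi,0}\le D)\to1$.

Write candidate inverse testing probabilities as $a\pm b$, with $1/(a\pm b)\in[\eta,1-\eta]$. For each individual $x$ and block $l$, put

$$
\xi_x=T_x(a+bs_x)-1,\qquad\psi_l=\sum_{x\in l}\xi_x\prod_{x'\in l\setminus\{x\}}T_{x'}s_{x'}.
$$

Let $\lambda=(jD)^{-1/2}$, and retain the pairs $(a,b)$ for which

$$
\Big|\sum_l\psi_l\Big|\le\lambda\sum_l\psi_l^2+\frac{\log(6/\alpha)}\lambda,\qquad\Big|\sum_x\xi_x\Big|\le C_2\sqrt N.\tag{15}
$$

Let $\mathrm{CI}$ be the convex hull of the intervals $(a+b)\hat\pi\hat p\pm C_2/\sqrt N$ over the retained pairs.

For any fixed population and the true pair, the $\psi_l$ are independent, centred and bounded by $Cj$. Since $\lambda j\to0$ and $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the first condition in (15) fails with probability at most $\alpha/3$ for large $j$. For large $C_2=C_2(\alpha,\eta)$, Chebyshev's inequality gives the same bound for failure of the second condition, and for the event $|(a+b)\hat\pi\hat p-p_0|>C_2/\sqrt N$. Thus $\mathrm{CI}$ is valid.

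Under $\Pi$, write $\psi_l=\psi_{l0}+(a-2)\psi_{l1}+bj\,\psi_{l2}$. Here $\psi_{l0}$ is the value at $(a,b)=(2,0)$, and

$$
\psi_{l2}=\prod_{x\in l}T_xs_x,\qquad\psi_{l1}=\psi_{l2}\sum_{x\in l}s_x.
$$

The variables $\psi_{l0}$ and $\psi_{l1}$ are centred, with second moments $2j2^{-j}$ and $j2^{-j}$. Also $\sum_l\psi_{l2}=(\frac12+o_p(1))D$ and $\sum_l\psi_{l2}^2=O_p(D)$. Hence, uniformly in $(a,b)$,

$$
\Big|\sum_l\psi_l\Big|\ge(\tfrac12+o_p(1))|b|jD-O_p(\sqrt{jD}),\qquad\lambda\sum_l\psi_l^2\le O_p(\sqrt{jD})+o_p(1)|b|jD.
$$

Every retained pair therefore has $b=O_p((jD)^{-1/2})$. The second condition in (15) then gives $a=2+O_p(N^{-1/2})$. Thus $|\mathrm{CI}|=O_p((jD)^{-1/2})$, and $j$ is of order $\log N$. ∎
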